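# A Data-Rate Theorem for Sampled-Data Stabilisation of Generic Switched Systems by Dwell-Time Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a switched linear system can be driven to the origin when its only control is a switching signal with dwell time, and its sampled output reaches the switching logic through a discrete memoryless channel. We assume a Lie-algebra rank condition and a non-degeneracy condition, both generic. With capacity $R$, the supremum of the almost sure decay rates that can be guaranteed for all initial states is
$$\sup_w\ \min\Big\{-\lambda_p(w),\ \frac{R-\lambda_1(w)-\dots-\lambda_p(w)}{p}\Big\}.$$
Here $w$ ranges over the periodic dwell-time signals, $\lambda_1\ge\dots\ge\lambda_n$ are their Floquet exponents, and $p$ is the largest dimension of a subspace whose directions can all be reached from every direction. No larger rate is possible, even if the coder knows the state. Every smaller rate is attained by an observer-based law, under periodic sampling of any period or aperiodic sampling with small enough gaps. The law tolerates sufficiently small Lipschitz nonlinearities. For positive rates it has a linear gain from unknown affine terms, pathwise on a noiseless channel and in a small moment otherwise. For $p=n$, upper bounds on the optimal rate reduce to a dwell-time stability problem, which LMIs can certify. Closed-form examples illustrate the results.

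## 1. Introduction

A switching signal can stabilise a family of unstable modes (Liberzon, 2003). The standard design tool is the Lyapunov–Metzler inequality (Geromel and Colaneri, 2006). Katz et al. (2025) combine it with an observer to handle a dwell time, sampled outputs, Lipschitz uncertainty and affine terms together. They obtain sufficient conditions for stability, with guaranteed values of the decay rate and the inter-sampling time. Their work raises a basic question: how much must the switching logic learn about the state, and what decay rate does a given amount of information allow?

For a linear plant with an additive input, the answer is the data-rate theorem. The channel capacity must exceed the sum of the unstable eigenvalues (Tatikonda and Mitter, 2004; Matveev and Savkin, 2007). Its local nonlinear version (Nair et al., 2004) needs a controllable linearisation, whereas switching has no effect at the origin. Data-rate results for switched plants mostly treat the switching as exogenous (Liberzon, 2014; Berger and Jungers, 2020). When switching is the control, bounds are available (Colonius, 2012; Dettmann et al., 2020), but to our knowledge no exact formula is known. The difficulty is that the controller chooses the dynamics, and hence chooses how quickly its own uncertainty grows.

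We give the exact answer in every dimension, for every dwell time and every discrete memoryless channel, under the two generic assumptions of Section 2. Section 3 presents the observer, the switching law and the main theorem, and proves that the law is optimal. A necessary and sufficient condition for stabilisability follows, together with the exact limit on the sampling period when each sample gets one channel use. Section 4 gives LMI tests for the index $p$ and, when $p=n$, for the optimal rate. Section 5 contains examples. Section 6 discusses related work and the limits of the result.

**Notation.** We write $[\ell]=\{1,\dots,\ell\}$, and $\|\cdot\|$ for the Euclidean norm and its induced norm. Lebesgue measure is $\operatorname{vol}$, and $E_{ij}$ are the matrix units. The singular values of $M$ are $\varsigma_1(M)\ge\dots\ge\varsigma_n(M)$. We use two standard facts: $\|\wedge^jM\|=\varsigma_1\cdots\varsigma_j$, and $\varsigma_j(M^k)^{1/k}$ tends to the $j$-th largest modulus of an eigenvalue of $M$. The letter $c$ denotes a positive constant that may change from line to line.

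## 2. Problem Formulation

Let $n\ge2$ and consider
$$\dot x=A_{\sigma}x+\theta b_{\sigma}+f_{\sigma}(x),\qquad x(0)=x_0\in\mathbb R^n,\qquad y(s_k)=D_{\sigma(s_k)}x(s_k).\tag{1}$$
The matrices $A_i,D_i$, $i\in[\ell]$, are known, and $\theta\in\{0,1\}$. The vectors $b_i$ are unknown, with $\|b_i\|\le\bar b$. The maps $f_i$ are unknown and $\kappa$-Lipschitz, with $f_i(0)=0$. The *nominal system* has $\theta=0$ and $f_i=0$; its transition matrix is $\Phi_\sigma(t)$.

Fix a dwell time $T>0$. A right-continuous signal $\sigma$ is *admissible* if its switching instants $0=t_0<t_1<\cdots$ satisfy $t_{k+1}-t_k\ge T$. We allow either of two sampling regimes.

- **(S1)** $s_k=kh$, for an arbitrary known period $h>0$.
- **(S2)** $s_0=0$, $s_k\to\infty$ and $0<s_{k+1}-s_k\le h_0$. The samples are time-stamped, but their instants are not known in advance. The number $h_0>0$ is defined in Section 3.1 and depends only on the $A_i$, the $D_i$ and $T$.

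A discrete memoryless channel with finite alphabets is used at the instants $0,\Delta,2\Delta,\dots$. Its Shannon capacity is $\mathsf C$ nats per use, and $R=\mathsf C/\Delta$. A *scheme* consists of a coder and a switching logic. The coder chooses each channel input as a measurable function of the samples taken so far. The logic produces an admissible signal whose restriction to $[0,t]$ depends only on the symbols received in $[0,t]$.

Let $\mathfrak g$ be the Lie algebra generated by $A_1,\dots,A_\ell$. The following assumptions hold throughout.

**Assumption 1.** $\mathfrak gx+\mathbb Rx=\mathbb R^n$ for every $x\ne0$.

**Assumption 2.** Some $D_i$ is nonzero, and some $A_i-A_j$ is not a multiple of the identity.

**Remark 1.** Assumption 1 is the usual accessibility condition for the direction of the state. For $\ell\ge2$, both assumptions hold outside a proper algebraic set of data. Indeed, $\operatorname{diag}(2,4,\dots,2^n)$ and the all-ones matrix generate all $n\times n$ matrices as a Lie algebra, and a fixed list of $n^2$ brackets spans unless a determinant vanishes. We do not assume that any single mode is observable, or that the observer errors have a common Lyapunov function.

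A *word* is a nonempty list $w=((i_1,\tau_1),\dots,(i_k,\tau_k))$ of modes and durations $\tau_j\ge T$. Put
$$|w|=\tau_1+\dots+\tau_k,\qquad \Phi_w=e^{A_{i_k}\tau_k}\cdots e^{A_{i_1}\tau_1}.$$
The word $wv$ is $w$ followed by $v$. Every infinite concatenation of words is admissible. The Floquet exponents $\lambda_1(w)\ge\dots\ge\lambda_n(w)$ are the numbers $|w|^{-1}\ln|\mu|$, where $\mu$ runs over the eigenvalues of $\Phi_w$. They satisfy $|\lambda_j(w)|\le\max_i\|A_i\|$.

The directions reachable from every direction form the cone
$$\mathcal K=\bigcap_{x\ne0}\{s\Phi_wx:\ s\in\mathbb R\setminus\{0\},\ w\text{ a word}\}.$$
Lemma 3 shows that $\mathcal K$ is nonempty and open. Let $p\in[n]$ be the largest dimension of a subspace of $\mathcal K\cup\{0\}$, and fix such a subspace $V$. Define
$$a(w)=-\lambda_p(w),\qquad m(w)=-\frac{\lambda_1(w)+\dots+\lambda_p(w)}p\le a(w),$$
and, for $R\in[0,\infty]$,
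$$\alpha^*(R)=\sup_w\ \min\{a(w),\ m(w)+R/p\}.\tag{2}$$

**Objective 1.** For the nominal system, find the supremum of the almost sure decay rates that a scheme can guarantee for all $x_0$.

**Objective 2.** Approach this rate with a scheme that tolerates small $\kappa$ and, for positive rates, bounds the effect of the affine terms.

## 3. Observer-based switching law design

Time is divided into blocks of length $L$, and $x_k:=x(kL)$. Every block starts with the same word $o$, during which the state is observed. The rest of the block is selected from a finite list.

### 3.1 Observer design

For a word $w$, let $w(t)$ be its mode at time $t$ and $\Phi_w(t)$ its transition matrix up to that time.

**Lemma 1.** For every $h>0$ there is a word $o$ such that the matrices $D_{o(kh)}\Phi_o(kh)$, $0\le kh<|o|$, have trivial common kernel.

*Proof.* Let $\mathcal W_h$ be the set of words whose duration is a multiple of $h$. Choose $o\in\mathcal W_h$ whose common kernel $\mathcal N$ has minimal dimension, and suppose $\mathcal N\ne\{0\}$. Appending any $v\in\mathcal W_h$ and then any mode $i$ cannot shrink the kernel. Hence $D_i\Phi_v\Phi_o\mathcal N=\{0\}$. The span $E$ of the spaces $\Phi_v\Phi_o\mathcal N$ is therefore a nonzero proper subspace, and $\Phi_vE=E$ for all $v\in\mathcal W_h$.

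Take a multiple $\bar\tau>2T$ of $h$. For $T\le\tau\le\bar\tau-T$,
$$e^{A_1(\bar\tau-\tau)}e^{A_i\tau}E=E=e^{A_1\bar\tau}E.$$
By analyticity, $E_\tau:=e^{A_i\tau}E$ is independent of $i$ for every real $\tau$. Thus $e^{-A_1\tau}e^{A_i\tau}E_s=E_s$, and differentiation gives $(A_i-A_1)E_s\subset E_s$.

The matrices preserving every $E_s$ form a Lie algebra $\mathfrak h$, which is invariant under conjugation by $e^{A_1\tau}$. So $\mathfrak h+\mathbb RA_1$ is a Lie algebra containing $\mathfrak g$. Assumption 1 gives $E+\mathbb RA_1x=\mathbb R^n$ for all nonzero $x\in E$. Hence $E$ is a hyperplane and $A_1$ induces an injection $E\to\mathbb R^n/E$.

It follows that $n=2$ and that the line $E$ is not $A_1$-invariant. The lines $E_s$ then take infinitely many values, each an eigenline of every $A_i-A_1$. All these differences are scalar, contrary to Assumption 2. ∎

Under (S1), we take $L$ to be a multiple of $h$. Lemma 1 provides $n$ scalar measurements, at the same times $r_1,\dots,r_n\in[0,|o|)$ within each block, that determine the nominal state.

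Under (S2), apply Lemma 1 with $h=1$. Choose $h_0$ so small that each interval $[r_j,r_j+h_0]$ lies in $[0,|o|)$ and carries a constant mode, and that the $n$ measurement rows stay uniformly independent when their times move within these intervals. In every block, each of these intervals contains a sampling instant.

In both regimes the coder obtains a vector $Y_k$ of $n$ output components by time $kL+|o|$. Nominally $Y_k=O_kx_k$, where $O_k$ is known and $\|O_k^{-1}\|\le c$. The observer is
$$\varphi_k=O_k^{-1}Y_k.\tag{3}$$

### 3.2 Proposed switching strategy

The list of words comes from the next result, proved in Section 3.4.

**Proposition 1.** Let $R<\infty$ and $\beta<\alpha^*(R)$. There is $r<R$ such that, for all large $L$, there are words $W_1,\dots,W_N$ of duration $L$, all beginning with $o$, with
$$\min_{\nu\in[N]}\|\Phi_{W_\nu}x\|\le e^{-\beta L}\|x\|\quad\text{for all }x,\tag{4}$$
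and with either $N=1$ or $\ln N\le rL$.

The coder keeps an index $\nu_k$ and the logic keeps an index $\hat\nu_k$, with $\nu_0=\hat\nu_0=1$. During block $k$ the logic applies $W_{\hat\nu_k}$. At time $kL+|o|$ the coder computes
$$\psi_{k+1}=\Phi_{W_{\nu_k}}\varphi_k,\qquad \nu_{k+1}=\operatorname*{argmin}_{\nu\in[N]}\|\Phi_{W_\nu}\psi_{k+1}\|,\tag{5}$$
taking the least minimiser. It sends $\nu_{k+1}$ with a block code during the rest of the block, and the logic decodes it as $\hat\nu_{k+1}$. The scheme needs no channel feedback and no bound on $x_0$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

**I.** Let $\alpha<\alpha^*(R)$, and let the sampling satisfy (S1) or (S2). There are a scheme of the form (3), (5) and constants $\kappa_0,M,\Gamma>0$ and $\eta\in(0,1]$ with the following property. If $\kappa\le\kappa_0$, and either $\theta=0$ or $\alpha>0$, then for all $x_0$ and $t\ge0$,
$$\mathbb E\|x(t)\|^\eta\le\big(Me^{-\alpha t}\|x_0\|\big)^\eta+(\Gamma\theta\bar b)^\eta.\tag{6}$$
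If $\theta=0$, then also $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|\le-\alpha$ almost surely. On a noiseless channel, (6) improves to
$$\|x(t)\|\le Me^{-\alpha t}\|x_0\|+\Gamma\theta\bar b.\tag{7}$$

**II.** Consider the nominal system under any scheme, even one whose coder knows $x_0$ and all past channel outputs. For Lebesgue-almost every $x_0$ in the nonempty open cone $\mathcal K$,
$$\liminf_{t\to\infty}t^{-1}\ln\|x(t)\|\ge-\alpha^*(R)\quad\text{almost surely}.\tag{8}$$
With $\alpha^*(\infty)$ in place of $\alpha^*(R)$, this bound holds for every $x_0\in\mathcal K$ and every admissible signal.

*Proof of part I.* Choose $\alpha<\alpha_1<\alpha_2<\beta<\alpha^*(R)$. Put $\bar A=1+\max_i\|A_i\|$ and $\Lambda=\bar A+|\alpha_2|$. Choose $\varepsilon>0$ with $1+\varepsilon e^{2\Lambda}\le e^{\alpha_2-\alpha_1}$.

Each block leaves $L/\Delta-O(1)$ channel uses after the word $o$. By Proposition 1 and Shannon's coding theorem (Gallager, 1968), we can fix $L\ge1$ such that (4) holds and the $N$ indices are sent with maximal error probability at most $\varepsilon$. There are no errors if the channel is noiseless or $N=1$. From now on, constants may depend on $L$.

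Let $\kappa\le1$. Grönwall's inequality, applied forwards and backwards on a block, gives
$$\|x(kL+s)\|\le e^{\bar AL}\|x_k\|+c\theta\bar b\quad(0\le s\le L),\qquad \|x_k\|\le c(\|x_{k+1}\|+\theta\bar b).\tag{9}$$
By variation of constants, the solution on block $k$ differs from the nominal solution starting at $x_k$ by at most $c(\kappa\|x_k\|+\theta\bar b)$. A bound of the same form holds for $\|\varphi_k-x_k\|$, whichever index was decoded, because all words begin with $o$.

Let $e_k$ be the indicator of $\hat\nu_k\ne\nu_k$, and put $e_{-1}=1$. If $e_{k-1}=0$, these bounds and (9) give
$$\|\psi_k-x_k\|\le c(\kappa\|x_k\|+\theta\bar b).$$
If also $e_k=0$, then (4) and (5) give
$$\|x_{k+1}\|\le(e^{-\beta L}+c\kappa)\|x_k\|+c\theta\bar b.$$
Choose $\kappa_0\le1$ with $e^{-\beta L}+c\kappa_0\le e^{-\alpha_2L}$. Using (9) on the remaining blocks, we obtain for all $k$
$$\|x_{k+1}\|\le\rho_k\|x_k\|+c\theta\bar b,\qquad \rho_k=e^{L(-\alpha_2+\Lambda(e_{k-1}+e_k))}.\tag{10}$$
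Without channel errors, (9) and (10) yield (7).

In general, set $\eta=1/L$. Given all earlier errors, $e_k=1$ has probability at most $\varepsilon$. Therefore
$$\mathbb E\prod_{i=j}^{k-1}\rho_i^\eta\le e^\Lambda\big[e^{-\alpha_2}(1+\varepsilon e^{2\Lambda})\big]^{k-j}\le e^\Lambda e^{-\eta\alpha_1(k-j)L}.$$
Iterate (10), use the subadditivity of $s\mapsto s^\eta$, and apply (9). This proves (6), even with $\alpha_1$ in place of $\alpha$. For $\theta=0$, Markov's inequality shows that the probabilities $\mathbb P(\|x_k\|>e^{-\alpha kL})$ are summable. The almost sure bound follows from the Borel–Cantelli lemma and (9). ∎

Part II is proved in Section 3.5. Call the nominal system *stabilisable over the channel* if some scheme makes $x(t)$ decay exponentially, almost surely, for every $x_0$.

**Corollary 1.** Under Assumptions 1 and 2, with sampling (S1) or (S2), the nominal system is stabilisable over the channel if and only if
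$$R>R^*:=\inf\{\lambda_1(w)+\dots+\lambda_p(w):\ \lambda_p(w)<0\},\tag{11}$$
where $\inf\emptyset=+\infty$. Moreover:

1. Under (S1) with $\Delta=h$ and $0<R^*<\infty$, the stabilising sampling periods are exactly those with $h<\mathsf C/R^*$.
2. Without measurements, the optimal rate is $\alpha^*(0)=-\inf_w\lambda_1(w)$.
3. If $R\ge2(p-1)\max_i\|A_i\|$, then $\alpha^*(R)$ equals the state-feedback optimum $\alpha^*(\infty)$. In particular, for $p=1$ measurements cannot improve the nominal rate.

*Proof.* By (2), $\alpha^*(R)>0$ exactly when (11) holds. Theorem 1 gives the equivalence and item 1. Item 2 follows from $-\lambda_1(w)\le m(w)$ and Lemma 5 below. Item 3 follows from
$$p(a(w)-m(w))=\sum_{j<p}(\lambda_j(w)-\lambda_p(w))\le2(p-1)\max_i\|A_i\|.\qquad∎$$

**Remark 2.** The Lyapunov–Metzler inequalities of Katz et al. (2025), with parameters $\Pi$ and $\zeta$, imply $\alpha^*(0)\ge\zeta$. To see this, hold each mode $i$ for time $T$ and then jump to mode $j$ at rate $\Pi_{ij}$. With their matrices $P_i(t)$, the process $e^{2\zeta t}x^\top P_\sigma x$ is a supermartingale along nominal solutions. Hence $\mathbb E\|\Phi_\sigma(t)\|^2\le ce^{-2\zeta t}$, and for each $t$ some deterministic signal satisfies this bound. Systems that need measurements therefore lie outside those conditions. Fiacchini et al. (2016) proved the analogous implication in discrete time.

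### 3.3 Steering the direction of the state

For a word $u$ with duration vector $\bar\tau$, let $u(\tau)$ have the same modes and duration vector $\tau$.

**Lemma 2.** There is a word $u$, with all durations greater than $T$, such that for all $x\ne0$ and $\bar s\ne0$ the maps
$$(\tau,s)\mapsto s\Phi_{u(\tau)}x,\qquad(\tau,s)\mapsto s\Phi_{u(\tau)}^{-1}x$$
are submersions at $(\bar\tau,\bar s)$.

*Proof.* For words with all durations greater than $T$, let $\mathfrak s(w)$ be the span of the matrices $(\partial\Phi_w/\partial\tau_j)\Phi_w^{-1}$. It contains the matrix of the last mode of $w$, and
$$\mathfrak s(wv)=\Phi_v\mathfrak s(w)\Phi_v^{-1}+\mathfrak s(v).$$
Choose $u$ with $\dim\mathfrak s(u)$ maximal. Appending $v$ and then mode $i$ cannot increase the dimension, so $\Phi_v^{-1}A_i\Phi_v\in\mathfrak s(u)$. By analyticity this holds for all real durations of $v$. Differentiating at zero durations produces all iterated brackets, so $\mathfrak g\subset\mathfrak s(u)$.

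The ranges of the two derivatives thus contain $\mathfrak g\Phi_ux+\mathbb R\Phi_ux$ and $\Phi_u^{-1}(\mathfrak gx+\mathbb Rx)$, respectively. Both equal $\mathbb R^n$. ∎

**Lemma 3.** The cone $\mathcal K$ is nonempty, open and invariant under every $\Phi_w$. Its closure contains no subspace of dimension $p+1$. For every compact $K\subset\mathcal K$ there are $L_0,c>0$ such that:

**(a)** for all $x\ne0$ and $z\in K$, some word $g$ with $|g|\le L_0$ satisfies $\Phi_gx\in\mathbb Rz$;

**(b)** there is a random word $g$, with $|g|\le L_0$, such that $\mathbb P(\Phi_gx\in\mathbb RQ)\ge c\operatorname{vol}Q$ for all $x\ne0$ and all compact $Q\subset K$.

*Proof.* Invariance is immediate. Let $\Sigma$ be the closure of the set of real multiples of the matrices $\Phi_w$; it is a semigroup. Let $\mathcal C_x$ be the closure of the set of real multiples of the vectors $\Phi_wx$, and put $\mathcal C=\bigcap_{x\ne0}\mathcal C_x$.

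*Step 1: $\mathcal C\ne\{0\}$.* Take a nonzero $P\in\Sigma$ of minimal rank, with range $E$. Let $\mathcal G$ be the closure of
$$\{X|_E:\ X\in\Sigma,\ X\mathbb R^n\subset E\}.$$
It is a semigroup and is closed under scalar multiplication. If $X\in\mathcal G$, then $XP\in\Sigma$, so $X$ is zero or invertible. The nonzero elements of $\mathcal G$ therefore define a compact subsemigroup of $\mathrm{PGL}(E)$, and such a semigroup is a group.

By Lemma 2, for each $x\ne0$ the vectors $sP\Phi_{u(\tau)}x$ cover a nonempty open subset of $E$. Thus $\mathcal G\neq\{0\}$, and every orbit of the group on the projective space of $E$ has an interior point. All orbits are then open, so by connectedness there is only one. The cone $\mathcal C_x\cap E$ is nonzero and $\mathcal G$-invariant, so it equals $E$. Hence $E\subset\mathcal C$.

*Step 2: $\Phi_u(\mathcal C\setminus\{0\})\subset\mathcal K$.* Let $z\in\mathcal C\setminus\{0\}$. By Lemma 2, the vectors $s\Phi_{u(\tau)}^{-1}\Phi_uz$, with $(\tau,s)$ near $(\bar\tau,1)$, cover a neighbourhood of $z$. For any $x\ne0$, this neighbourhood contains a nonzero multiple of some $\Phi_wx$. Hence $\Phi_uz$ is a multiple of $\Phi_{wu(\tau)}x$.

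This proves that $\mathcal K$ is nonempty. Since $\overline{\mathcal K}\subset\mathcal C$, it also shows that $\Phi_u$ maps every subspace of $\overline{\mathcal K}$ into $\mathcal K\cup\{0\}$. Such a subspace has dimension at most $p$.

*Step 3: uniform steering.* Let $\bar x$ be a unit vector and $\bar z\in\mathcal K$. Choose $v$ and $\bar s$ with $\bar s\Phi_v\Phi_u\bar x=\bar z$. The map $F_x(\tau,s)=s\Phi_v\Phi_{u(\tau)}x$ is a submersion at $(\bar\tau,\bar s)$ for $x=\bar x$. Complete it to a local diffeomorphism by adjoining suitable coordinates of $(\tau,s)$.

Take a small box $B$ around $(\bar\tau,\bar s)$, on which $s\ne0$ and all durations exceed $T$. The inverse function theorem with parameters gives neighbourhoods $X$ of $\bar x$ and $Z$ of $\bar z$, and a box $Z'$, such that the image of $B$ contains $Z\times Z'$ for every $x\in X$. In particular, $F_x(B)\supset Z$. The Jacobians are bounded and $s$ lies in a bounded interval. Hence, for Borel $Q\subset Z$, the durations $\tau$ from $B$ with $\Phi_v\Phi_{u(\tau)}x\in\mathbb RQ$ have measure at least $c\operatorname{vol}Q$.

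For fixed $\bar z$, cover the unit sphere by finitely many sets $X$. The intersection of the corresponding sets $Z$ lies in $\mathcal K$, so $\mathcal K$ is open. Next cover the product of the sphere and $K$ by finitely many sets $X\times Z$. This gives (a). For (b), choose one of these products uniformly at random, choose $\tau$ uniformly from its box, and set $g=u(\tau)v$. ∎

For any matrix $M$, a unit vector of $V$ orthogonal to the first $p-1$ right singular vectors shows that
$$\min_{x\in V,\ \|x\|=1}\|Mx\|\le\varsigma_p(M).\tag{12}$$
The next lemma shows that points of $\mathcal K$ cannot do substantially better.

**Lemma 4.** For every compact $K\subset\mathcal K$ there is $c>0$ such that $\|\Phi_wx\|\ge c\,\varsigma_p(\Phi_w)$ for all words $w$ and all $x\in K$. In particular, if $x\in\mathcal K$ and $\Phi_wx=\mu x$, then $|w|a(w)\ge-\ln|\mu|$.

*Proof.* Suppose that $M_k=\Phi_{w_k}$ and $z_k\in K$ satisfy
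$$\varepsilon_k:=\|M_kz_k\|/\varsigma_p(M_k)\to0.$$
Choose $\rho>0$ such that the closed $\rho$-neighbourhood of $K$ lies in $\mathcal K$. Let $F_k$ be the span of the first $p$ left singular vectors of $M_k$. By invariance, $\mathcal K$ contains $M_kz_k+f$ for all $f\in F_k$ with $\|f\|\le\rho\varsigma_p(M_k)$.

For large $k$ we have $M_kz_k\notin F_k$, since otherwise $\|M_kz_k\|\ge\varsigma_p(M_k)\|z_k\|$. Write $M_kz_k=f_k+d_k\xi_k$, where $f_k\in F_k$, $d_k>0$, and $\xi_k$ is a unit vector orthogonal to $F_k$. Both $\|f_k\|$ and $d_k$ are at most $\varepsilon_k\varsigma_p(M_k)$. Dividing by $d_k$ gives
$$\xi_k+\{f\in F_k:\ \|f\|\le(\rho-\varepsilon_k)/\varepsilon_k\}\subset\mathcal K.$$
Along a subsequence, $\xi_k\to\xi$ and $F_k\to F$. Then $\overline{\mathcal K}$ contains $\xi+F$, and hence the $(p+1)$-dimensional space $\mathbb R\xi\oplus F$. This contradicts Lemma 3.

For the last claim, apply the bound to $w^k$ and take $k$-th roots. ∎

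### 3.4 Design of the words $W_\nu$

We attain the rate $m(w)$ without information, and the rate $a(w)$ with $p(a(w)-m(w))$ nats per unit time. Time sharing gives the rates in between.

**Lemma 5.** For every word $w$ and $\varepsilon>0$ there is a word $v$ with $\|\Phi_v\|\le e^{-(m(w)-\varepsilon)|v|}$.

*Proof.* Put $S_j(v)=|v|^{-1}\ln\|\wedge^j\Phi_v\|$. The limits of $(S_1,\dots,S_n)(v_k)$ along sequences with $|v_k|\to\infty$ form a compact set. The powers of $w$ give a point of this set with $S_p=-pm(w)$. Among its points with $S_p\le-pm(w)$, choose $S^*$ minimising $S_1+\dots+S_p$.

The numbers $\chi_j=S_j^*-S_{j-1}^*$, with $S_0^*=0$, are non-increasing. If $\chi_1=\chi_p$, then $S_1^*\le-m(w)$ and the lemma follows. Otherwise $\chi_1=\dots=\chi_q>\chi_{q+1}$ for some $q<p$.

Let $v_k$ realise $S^*$, and take a singular value decomposition $M=\Phi_{v_k}=\sum_j\varsigma_j\xi_jz_j^\top$. By (12) and Lemma 3(a), there is a word $g_k$ of bounded duration with $\|M\Phi_{g_k}\xi_1\|\le c\varsigma_p$. Consequently,
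$$\|\wedge^q(M\Phi_{g_k})(\xi_1\wedge\dots\wedge\xi_q)\|\le c\,\varsigma_p\varsigma_1^{q-1}.$$
The matrix $\wedge^qM$ is the sum of two terms. One has rank one, range spanned by $\xi_1\wedge\dots\wedge\xi_q$, and norm at most $\varsigma_1^q$. The other has norm at most $\varsigma_1^{q-1}\varsigma_{q+1}$. Since $\varsigma_p\le\varsigma_{q+1}$,
$$\|\wedge^q(M\Phi_{g_k}M)\|\le c\,\varsigma_1^{2q-1}\varsigma_{q+1}.$$
Also $\|\wedge^j(M\Phi_{g_k}M)\|\le c\|\wedge^jM\|^2$ for every $j$. A limit point $S'$ of the vectors associated with $v_kg_kv_k$ therefore satisfies $S'_j\le S_j^*$ for all $j$, and
$$S'_q\le\tfrac12\big((2q-1)\chi_1+\chi_{q+1}\big)<S_q^*.$$
This contradicts the choice of $S^*$. ∎

**Lemma 6.** There are $L_0,c>0$ such that, for every invertible matrix $M$, there are words $g_1,\dots,g_N$ of duration at most $L_0$ with
$$N\le c\Big(1+\ln\frac{\varsigma_1}{\varsigma_p}\Big)\prod_{j\le p}\frac{\varsigma_j}{\varsigma_p},\qquad \min_\nu\|M\Phi_{g_\nu}x\|\le c\,\varsigma_p\|x\|\quad\text{for all }x,$$
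where $\varsigma_j=\varsigma_j(M)$.

*Proof.* Choose $\rho\in(0,1/2]$ such that the closed $\rho$-neighbourhood $K$ of the unit sphere of $V$ lies in $\mathcal K$. Let $\bar z$ attain the minimum in (12), let $z_j$ be the right singular vectors of $M$, and put $\delta_j=\min\{1,\varsigma_p/\varsigma_j\}$. The box
$$Q=\bar z+\Big\{\sum_jt_jz_j:\ |t_j|\le\rho\delta_j/n\Big\}$$
lies in $K$ and has volume $(2\rho/n)^n\delta_1\cdots\delta_p$. On $Q$ we have $\|z\|\ge1/2$ and $\|Mz\|\le2\varsigma_p$. By Lemma 3(b), for each unit vector $x$ the random word $g$ satisfies $\|M\Phi_gx\|\le c\varsigma_p$ with probability at least $\varpi=c'\delta_1\cdots\delta_p$, where $c'>0$ does not depend on $M$.

Take a $\delta_1$-net of the unit sphere with at most $(3/\delta_1)^n$ points. Draw
$$N=\lceil\varpi^{-1}(1+n\ln(3/\delta_1))\rceil$$
independent copies of $g$. The probability that all copies fail at some net point is at most $(3/\delta_1)^ne^{-N\varpi}<1$. So some choice of words serves every net point. Passing from the net to the sphere adds at most $c\varsigma_1\delta_1=c\varsigma_p$. ∎

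*Proof of Proposition 1.* Choose $w$ with $\beta<\min\{a,m+R/p\}$, where $a=a(w)$ and $m=m(w)$. If $\beta<m$, set $\gamma=m$ and $\vartheta=0$. Otherwise choose
$$\beta<\gamma<\min\{a,m+R/p\},\qquad\vartheta=\frac{\gamma-m}{a-m}\in(0,1).$$
In both cases $\gamma=\vartheta a+(1-\vartheta)m$. Take $v$ from Lemma 5 with $\varepsilon<\gamma-\beta$.

Let $k=\lfloor\vartheta L/|w|\rfloor$ and apply Lemma 6 to $M=\Phi_w^k$. Define
$$W_\nu=o\,g_\nu\,w^k\,v^l\,(1,\tau_\nu).$$
Here $l$ is the largest integer with $|o|+L_0+k|w|+l|v|+T\le L$, and $\tau_\nu$ makes the total duration equal to $L$. Thus $l|v|=(1-\vartheta)L+O(1)$ and $T\le\tau_\nu\le c$. If $\vartheta=0$, omit $g_\nu w^k$ and take $N=1$.

Applying the bound of Lemma 6 to $\Phi_ox$ gives, uniformly in $x$,
$$\min_\nu\|\Phi_{W_\nu}x\|\le e^{-(\vartheta a+(1-\vartheta)(m-\varepsilon))L+o(L)}\|x\|.$$
This implies (4) for large $L$. If $\vartheta>0$, then
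$$\ln N\le\vartheta L\sum_{j\le p}(\lambda_j(w)-\lambda_p(w))+o(L)=p(\gamma-m)L+o(L),$$
and $p(\gamma-m)<R$. ∎

### 3.5 Optimality of the decay rate

We first close an arbitrary trajectory in $\mathcal K$ into one whose direction is periodic.

**Lemma 7.** For every compact $K\subset\mathcal K$ there is $c$ with the following property. For every admissible $\sigma$, every $t\ge0$ and every $x\in K$, some word $w$ satisfies
$$t\,a(w)\ge-\ln\|\Phi_\sigma(t)x\|-c,\qquad tp\,m(w)\ge-\ln\|\wedge^p\Phi_\sigma(t)\|-c.\tag{13}$$

*Proof.* Follow $\sigma$ up to time $t$ and hold its last mode for a further time $T$. This gives a word. By Lemma 3(a), append a word of bounded duration that returns the state to the line $\mathbb Rx$.

The resulting word $w$ has $t\le|w|\le t+c$ and $\Phi_w=G\Phi_\sigma(t)$, with $\|G\|\le c$. Moreover, $\Phi_wx=\mu x$ with $|\mu|\le c\|\Phi_\sigma(t)x\|$. Lemma 4 gives the first inequality with $|w|$ in place of the factor $t$. The second follows in the same form because $e^{-p|w|m(w)}$ is the spectral radius of $\wedge^p\Phi_w$. Since $a$ and $m$ are bounded, replacing $|w|$ by $t$ changes only the constant. ∎

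*Proof of Theorem 1, part II.* The first inequality in (13) proves the claim about $\alpha^*(\infty)$.

For (8), fix $\alpha>\alpha^*:=\alpha^*(R)$ and a closed ball $K\subset\mathcal K$. Put $\delta=p(\alpha-\alpha^*)$. By an integer time $t$, the logic has received a string $\omega$ of $J=\lfloor t/\Delta\rfloor+1$ symbols. This string determines $M_\omega=\Phi_\sigma(t)$. Set
$$G_\omega=\{x\in K:\ \|M_\omega x\|\le e^{-\alpha t}\}.$$

Suppose $G_\omega$ is nonempty, and apply Lemma 7 to one of its points. For large $t$, uniformly in $\omega$, the resulting word has $a(w)>\alpha^*$. By (2), it must satisfy $m(w)+R/p\le\alpha^*$. The second inequality in (13) then gives
$$(\varsigma_1\cdots\varsigma_p)(M_\omega)\ge c\,e^{(R-p\alpha^*)t}.$$
In the basis of right singular vectors, the $j$-th coordinate of a point of $G_\omega$ is at most $e^{-\alpha t}/\varsigma_j$ in modulus. Use this for $j\le p$ and the boundedness of $K$ for $j>p$. We obtain, for every $\omega$,
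$$\operatorname{vol}G_\omega\le c\,e^{-(R+\delta)t}.\tag{14}$$

There is a distribution $q$ on the output alphabet such that, for every input letter, the relative entropy of its output distribution with respect to $q$ is at most $\mathsf C$ (Gallager, 1968, Theorem 4.5.1). Let $\mathbb P_x$ be the law of the received symbols when $x_0=x$, and put
$$Z_t=\ln\frac{\mathbb P_x(\omega)}{q^{\otimes J}(\omega)}.$$
This is a sum of $J$ terms, each almost surely bounded by a fixed constant and of conditional mean at most $\mathsf C$. That remains true when the coder sees past outputs. By Azuma's inequality,
$$\mathbb P_x\big(Z_t>(R+\delta/2)t\big)\le ce^{-\delta't}$$
for some $\delta'>0$, uniformly in $x$. On the complementary event, $\mathbb P_x(\omega)\le e^{(R+\delta/2)t}q^{\otimes J}(\omega)$. Together with (14), this yields
$$\int_K\mathbb P_x\big(\|x(t)\|\le e^{-\alpha t}\big)\,dx\le ce^{-\delta't}+e^{(R+\delta/2)t}\sum_\omega q^{\otimes J}(\omega)\operatorname{vol}G_\omega\le ce^{-\delta't}+ce^{-\delta t/2}.$$

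The right side is summable over integer $t$. For almost every $x_0\in K$, almost surely, we therefore have $\|x(t)\|>e^{-\alpha t}$ at all large integer times. The norm changes by a bounded factor between consecutive integers. Cover $\mathcal K$ by countably many balls and let $\alpha\downarrow\alpha^*$ along a sequence. ∎

**Remark 3.** Suppose that the state is measured exactly, but the mode may change only at multiples of $h\ge T$, as in the sampled-data architecture of Hetel and Fridman (2013). Such a law is a scheme over a noiseless $\ell$-letter channel with $\Delta=h$. By part II, its guaranteed nominal decay rate is at most $\alpha^*(h^{-1}\ln\ell)$. With the same sampling period and switching allowed between samples, part I approaches $\alpha^*(\infty)$ once the capacity is large enough. This quantifies the benefit of decoupling the two clocks, which Katz et al. (2025) observe in simulation.

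## 4. LMI conditions for the index and the optimal rate

The following tests can determine $p$ without computing $\mathcal K$. The LMI in (a) is of the type used in dominance analysis (Forni and Sepulchre, 2019).

**Proposition 2.**

**(a)** Suppose that a symmetric matrix $Q$ has exactly $j\ge1$ positive eigenvalues and satisfies $A_i^\top Q+QA_i\succeq\gamma_iQ$ for all $i$, with real $\gamma_i$. Then $p\le j$.

**(b)** If all $A_i$ are Metzler, then $p=1$.

**(c)** Suppose that the eigenvalues of some $\Phi_w$ in positions $j$ and $j+1$, ordered by decreasing modulus, are $re^{\pm\mathrm i\phi}$ with $\phi/\pi$ irrational. Suppose also that no other eigenvalue has modulus $r$. Then $p\ne j$.

*Proof.* In (a), the nonempty cone $\{x^\top Qx>0\}$ is invariant, so it contains $\mathcal K$. Hence $Q$ is positive definite on $V$.

In (b), $\mathcal K$ lies in the union of the open positive orthant and its negative. Every plane contains a nonzero vector with zero first coordinate, so $p=1$.

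For (c), suppose $p=j$ and put $M=\Phi_w$. Split $\mathbb R^n=E_+\oplus E_0\oplus E_-$ according to eigenvalue moduli greater than, equal to and less than $r$. By dimension, $V$ contains a nonzero $x\in E_0\oplus E_-$. Lemma 4 shows that its $E_0$-component is nonzero.

For $z\in E_+$, openness gives $x+r^kM^{-k}z\in\mathcal K$ for large $k$. Hence $r^{-k}M^kx+z\in\mathcal K$. The vectors $r^{-k}M^kx$ accumulate on a whole ellipse in $E_0$. Thus $\overline{\mathcal K}$ contains $E_+\oplus E_0$, which has dimension $p+1$. This contradicts Lemma 3. ∎

Every word gives a lower bound on $\alpha^*(R)$. For $p=n$, every strict upper bound is certified by the stability of an auxiliary switched system.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $p=n$. For $R<\infty$, $\alpha\in\mathbb R$ and $\mu\ge0$, define
$$B_i=-A_i^\top-\alpha I+\frac\mu n\,(R-n\alpha-\operatorname{tr}A_i)\,I.$$
Then $\alpha^*(R)<\alpha$ if and only if, for some $\mu\ge0$, the system $\dot\xi=B_\sigma\xi$ is exponentially stable uniformly over all admissible signals.

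*Proof.* The transition matrix $\Psi_\sigma(t)$ of the auxiliary system satisfies
$$\ln\|\Psi_\sigma(t)\|=-\ln\varsigma_n(\Phi_\sigma(t))-\alpha t+\frac\mu n\big((R-n\alpha)t-\ln\det\Phi_\sigma(t)\big).\tag{15}$$
Its largest Floquet exponent along $w$ is therefore
$$F_\mu(w)=a(w)-\alpha+\mu\big(m(w)+R/n-\alpha\big).$$
Uniform exponential stability gives $F_\mu(w)\le-\varepsilon$ for all $w$. Hence $\alpha^*(R)\le\alpha-\varepsilon/(1+\mu)$.

Conversely, let $\alpha^*:=\alpha^*(R)<\alpha$. We claim that the convex hull of the points $(a(w),m(w)+R/n)$ misses the quadrant $(\alpha^*,\infty)^2$.

Take finitely many words with positive weights of sum one. Form long powers of these words, with durations asymptotically proportional to the weights. Since $\mathcal K=\mathbb R^n\setminus\{0\}$, Lemma 3(a) lets us join the powers cyclically by words of bounded duration. We do so in such a way that the image of each least-stretched direction is steered to the next least-stretched direction.

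The combined word has an eigenvalue whose modulus is at most a constant times the product of the least singular values of the powers. In the limit, its value of $a$ is at least the weighted mean of the given values. Its value of $m$ tends to the weighted mean, because determinants multiply. The claim now follows from (2).

By separation, some $\vartheta\in[0,1]$ satisfies
$$\vartheta a(w)+(1-\vartheta)(m(w)+R/n)\le\alpha^*\quad\text{for all }w.$$
As $a$ and $m$ are bounded, we may perturb $\vartheta$ to be positive while keeping the supremum of the left side below $\alpha$. With $\mu=(1-\vartheta)/\vartheta$, we get $F_\mu\le-\varepsilon$ for some $\varepsilon>0$.

Finally, apply Lemma 7 with $K$ the unit sphere and $x$ least stretched by $\Phi_\sigma(t)$. By (15),
$$\ln\|\Psi_\sigma(t)\|\le tF_\mu(w)+c\le-\varepsilon t+c.\qquad∎$$

In particular, for $p=n$ the rate $\alpha$ is unattainable whenever, for some $\mu\ge0$, the dwell-time LMIs of Geromel and Colaneri (2006) are feasible:
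$$X_i\succ0,\qquad B_i^\top X_i+X_iB_i\prec0,\qquad e^{B_i^\top T}X_je^{B_iT}\prec X_i\quad(j\ne i).\tag{16}$$
Their non-conservative polynomial version (Chesi et al., 2012) can be used in the same way.

## 5. Examples

All three examples hold for every dwell time and any output matrices that are not all zero.

**Example 1. (A system that needs measurements.)** Let
$$A_1=\begin{bmatrix}3&0\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}1/4&-1\\1&1/4\end{bmatrix}.$$
The second mode rotates every direction, so the assumptions hold and $p=2$. If a word spends a fraction $\phi$ of its time in mode 1, then the traces and the least growth rates of the norm give
$$m(w)=-\frac{3\phi+1}4,\qquad a(w)\le\frac{5\phi-1}4.\tag{17}$$
Equality holds when the durations of mode 2 are multiples of $\pi$, and such words realise every $\phi\in[0,1]$. The optimum in (2) is at $\phi=\min\{R/4,1\}$. Therefore
$$\alpha^*(R)=\min\Big\{\frac{5R-4}{16},\,1\Big\},\qquad R^*=\frac45.\tag{18}$$
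The usual volume argument gives only the necessary rate $\min_i\operatorname{tr}A_i=1/2$. By Remark 2, the Lyapunov–Metzler inequalities are infeasible.

With one noiseless bit per periodic sample, the system is stabilisable exactly when $h<\frac54\ln2\approx0.866$. If each bit is flipped with probability $0.1$, the limit is about $0.460$. The LMIs (16) are sharp here: with $\alpha=0$, $\mu=5/3$ and $X_1=X_2=I$, they hold for every $R<4/5$.

**Example 2. (An intermediate index.)** Extend both matrices of Example 1 to dimension three by a diagonal entry $-3$, and add the mode $A_3=2I+E_{13}+E_{31}$.

The nonzero eigenvalues $\pm2,\pm4,\pm6$ of $\operatorname{ad}A_1$ are simple. Hence $\mathfrak g$ contains $E_{12},E_{21},E_{13},E_{31}$, and Assumption 1 holds. Proposition 2(a), with $Q=\operatorname{diag}(1,1,-1)$ and $(\gamma_i)=(-2,-2,4)$, gives $p\le2$. Proposition 2(c), applied to mode 2, excludes $p=1$. So $p=2$.

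The plane $\{x_3=0\}$ evolves into graphs $x_3=g^\top\xi$ with $\|g\|<1$, where $\xi=(x_1,x_2)$. In modes 1 and 2, $\xi$ evolves as in Example 1. In mode 3, lengths in the $\xi$-plane grow at rate at least $1$, and areas at rate at least $3$. Both expressions in (17) are therefore upper bounds, and the words used in Example 1 attain them.

Thus (18) holds again. Two modes now have negative trace, so the trace bound gives no information, yet stabilisation still requires $R>4/5$.

**Example 3. (The congestion model.)** The second example of Katz et al. (2025) has
$$A_1=-E_{11}+1.1E_{32},\qquad A_2=-E_{22}+1.1E_{13},\qquad A_3=-E_{33}+1.1E_{21}.$$
Decomposing $A_2$ along the generalised eigenspaces of $\operatorname{ad}A_1$ gives $E_{22},E_{13}\in\mathfrak g$. By cyclic symmetry, $\mathfrak g$ contains all matrices. The modes are Metzler, so $p=1$. By Corollary 1, periodic signals approach the best nominal decay rate that any feedback can guarantee.

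## 6. Concluding Discussion

Under Assumptions 1 and 2, formula (2) gives the optimal decay rate for stabilisation by dwell-time switching at every channel capacity. It combines two constraints on the same periodic signal. A state in $\mathcal K$ cannot contract faster than the $p$-th exponent allows, and the channel must compensate for the growth of $p$-dimensional volume. The optimal rate depends neither on the output matrices nor, for a fixed $R$, on the sampling period.

The plant model is taken from Katz et al. (2025). Their LMIs give explicit designs and robustness margins. Theorem 1 gives the exact limit and covers systems for which those LMIs are infeasible.

The closest information-theoretic work is Colonius (2012), who defines stabilisation entropy, bounds it for nonlinear systems and computes it for linear systems with additive inputs. Kawan (2013) estimates the invariance entropy of control sets, including projective ones, and Da Silva and Kawan (2016) obtain a formula under uniform hyperbolicity. These last two works concern invariance of a set. Formula (2) includes the radial decay and needs no hyperbolicity.

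Dettmann et al. (2020) combine determinants with least singular values to bound the state-feedback decay rate in discrete time. Estimate (14) develops their volume count. It becomes exact through the index $p$ and the closing argument of Lemma 7. The change of measure in Section 3.5 is a standard strong-converse technique; see Kawan and Yüksel (2019) for volume arguments over noisy channels.

At $R=\infty$ and without dwell time, the link between stabilisability and Floquet exponents on control sets is due to Colonius and Kliemann (1995). Boarotto and Sigalotti (2020) establish the existence and uniqueness of the invariant control set under dwell time. Lemmas 2 and 3 largely reprove facts from that theory in the form needed here.

At $R=0$, Lemma 5 uses the direction-exchange idea of Bochi and Morris (2015), who express the lower limit of the lower spectral radius under perturbations through an exterior power. Our index $p$ is the counterpart of their smallest domination index, and switching times take the place of their perturbations. The main contribution here is the exact curve between these two endpoints, together with its robust realisation from sampled outputs. The linear gain (7) at finite data rate has no analogue for unstable linear plants with additive control (Martins, 2006).

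The result has several limits. The supremum in (2) is not a finite algorithm, and Theorem 2 covers only $p=n$. Near the optimum, the construction may need long blocks, exponentially many words, precise switching times and a very small $\kappa_0$. The coder also processes real-valued samples, unlike the fixed binary sensors of Tarraf et al. (2011). The optimal rate for a prescribed Lipschitz constant, and for systems that violate Assumption 1, is not determined here.
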